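\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HP}{H_{\mathrm{P}}}
\newcommand{\Heff}{H_{\mathrm{eff}}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\out}{|\mathrm{out}\rangle}

\title{Ising formulations of all quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that textbook quantum annealing is a universal model of quantum computation. For any quantum circuit we construct an Ising model in two dimensions, with bounded integer couplings of bounded range. A single linear ramp from a uniform transverse field to this model, followed by a measurement of the spins, samples the output of the circuit to accuracy $\epsilon$. The number of spins and the annealing time are (large) polynomials in the circuit size and $1/\epsilon$. In particular, such an annealer can factor integers in polynomial time. The evolution is assumed to be noiseless, and is not required to stay in the instantaneous ground state.
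\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Quantum Annealing}

A quantum annealer \cite{kadowaki,farhi} is programmed by choosing an Ising model on $N$ spins and a time $T$. It starts in the uniform superposition of all spin configurations and evolves under
\begin{equation}\label{ramp}
H(t)=\Big(1-\frac tT\Big)H_0+\frac tT\HP,\qquad
H_0=-h_0\sum_i\sigma^x_i,\qquad
\HP=-\sum_{i<j}J_{ij}\sigma^z_i\sigma^z_j-\sum_ih_i\sigma^z_i .
\end{equation}
At time $T$ every $\sigma^z_i$ is measured. There are no other controls.

Lucas \cite{lucas} gave Ising formulations of all of Karp's problems for this machine. He also listed what makes a formulation hard to implement: many spins, coupling ratios that grow with the problem, and high connectivity. His paper ends by contrasting the annealer with a universal quantum computer, and leaves open whether Ising hardware is fast on any of these problems, or on easier ones. There is a standard reason for doubt. Each $H(t)$ is stoquastic, so its ground state has no minus signs, and computation in such ground states is not expected to be universal \cite{bdot}.

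\subsection{What Is Known About Ising Hardware}

Universality is known once the machine is given more controls. Jordan, Gosset and Love \cite{jgl} showed that adiabatic evolution in excited states of stoquastic Hamiltonians is universal. Bravyi and Hastings \cite{bh} showed how transverse-field Ising models simulate stoquastic Hamiltonians; see also the review \cite{crosson}. This route uses individually scheduled couplings whose ratios grow polynomially. Other schemes use sequences of anneals \cite{imoto} or global pulse sequences \cite{cesa}. Closest to our setting, Werner \cite{werner} proved that an Ising model with one global transverse field is polynomially equivalent to the gate model, when the schedule of that field is a programmable control.

For the linear ramp, a superpolynomial advantage is known relative to an oracle. Building on \cite{ghv}, Leng, Wu, Wu and Zheng \cite{leng} obtained one with a modified $H_0$, and Zheng \cite{zheng} obtained one with the plain transverse field. In these results $\HP$ is a black-box function of all the spins, and not an Ising model.

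\subsection{The Goal of This Paper}

We will show that Eq.~(\ref{ramp}) is already universal, without any growth in coupling ratios or connectivity. Circuits are over a standard finite gate set, start in $|0\cdots0\rangle$, and are measured in the computational basis.

\begin{theorem}\label{main}
There are absolute constants $J_{\max}$ and $r$ with the following property. Given a quantum circuit and $\epsilon>0$, a classical algorithm produces $h_0$, an Ising model $\HP$, a list of output spins and a time $T_0$, such that:
\begin{enumerate}
\item $N$, $T_0$ and the running time of the algorithm are polynomial in the circuit size and $1/\epsilon$.
\item The spins occupy distinct points of $\mathbb Z^2$, and $J_{ij}=0$ beyond distance $r$. All of $h_0,h_i,J_{ij}$ are integers of magnitude at most $J_{\max}$.
\item For every $T\in[T_0,2T_0]$, noiseless evolution under Eq.~(\ref{ramp}) leaves the output spins within total variation distance $\epsilon$ of the output distribution of the circuit. The measured configuration is a ground state of $\HP$ with probability at least $1-\epsilon$.
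\item Every assignment of the output spins extends to a ground state of $\HP$.
\end{enumerate}
\end{theorem}

To our knowledge, universality of Eq.~(\ref{ramp}) was not known even with polynomially large couplings on a complete graph.

\begin{corollary}\label{bqp}
Given an Ising model as in item 2, a spin, and $T$ in unary, it is BQP-complete to decide whether that spin ends up with probability at least $2/3$ or at most $1/3$, promised that one of these holds. Noiseless annealing of such models factors integers in polynomial time.
\end{corollary}

The ground states of our $\HP$ are highly degenerate, and the dynamics selects among them. In optimization one wants every ground state to encode a solution. This can be arranged at the price of a second energy scale.

\begin{corollary}\label{opt}
Let $H_C$ be an Ising cost function with polynomially bounded coefficients, and suppose a given polynomial-size circuit outputs a ground state of $H_C$ with probability $p$. Place $H_C$ on the output spins. For an inverse-polynomial $\delta>0$, the model $\HP+\delta H_C$ is an exact formulation of $H_C$: its minimum over the other spins is $\delta H_C$ plus a constant. Annealing it for the polynomial time $T_0$ finds one of its ground states with probability at least $p-3\epsilon$.
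\end{corollary}

Our polynomials have very high degree. We have not computed $J_{\max}$ or $r$, and we do not claim that the models fit any existing device.

\subsection{How Can a Single Ramp Run a Circuit?}

The small parameter that perturbative constructions usually build into the couplings is supplied here by the ramp itself, since the relative transverse field $\Gamma$ tends to zero.

Our model contains a long chain with one domain wall, which serves as a clock \cite{feynman,kitaev}. Classically the wall has the same energy everywhere, and the field makes it hop with amplitude $\Gamma$. Fluctuations of ancilla spins push it toward the start of the chain with a force of order $\Gamma^2$. (Such second-order shifts are familiar as a cause of failure in annealing \cite{amin}.) The wall is therefore confined to a length $\Gamma^{-1/3}$, and it spreads down the chain as the anneal ends.

Far along the chain we attach small gadgets. A slow wall passes through each one almost without reflection, and applies a gate to some stored qubits as it does so. The idea of gates as scatterers comes from computation by quantum walk \cite{childs}. Our gadgets work at zero momentum and produce the minus signs themselves. This does not conflict with stoquasticity, because by then the system is in an excited state.

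Section \ref{secH} defines the model, and Section \ref{secwall} studies the wall. Section \ref{secgap} bounds the spectral gap until $\Gamma$ is polynomially small, and Section \ref{secend} follows the state from there to the end.

\section{The Hamiltonian}\label{secH}

We use bits $x=(1+\sigma^z)/2$, set $h_0=1$, and write $\HP$ as a quadratic polynomial in the bits with integer coefficients. Multiplying all energies by 4, and dividing $T$ by 4, then makes every $J_{ij}$ and $h_i$ an integer.

\subsection{Preparing the Circuit}

Let $\Pi_a$ project qubit $a$ onto $|+\rangle$, where $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. We use two kinds of gates:
\begin{equation}\label{gates}
\text{flips: }\ 1-2\mathsf C\,\Pi_a,\qquad\qquad \text{reflections: }\ 1-2\Pi_a\Pi_b .
\end{equation}
Here $\mathsf C$ projects onto the states in which the control qubits (at most two) all equal 1.

These gates suffice. Conjugating every qubit by $\mathrm{diag}(1,-1)$ changes neither the input nor the output probabilities. It turns the flips into NOT, CNOT and Toffoli, and the reflection into the gate
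\begin{equation}
\langle z'|\mathsf F|z\rangle=\tfrac12(-1)^{(z_1+z_1')(z_2+z_2')},\qquad\text{i.e.}\qquad
\mathsf F=\mathrm{CZ}\cdot\mathrm{SWAP}\cdot(\mathsf H\otimes\mathsf H)\cdot\mathrm{CZ},
\end{equation}
where $\mathsf H$ is the Hadamard gate. Now $\mathsf F|00\rangle=(|0\rangle|+\rangle+|1\rangle|-\rangle)/\sqrt2$. Prepare $k$ such pairs. For each pair in turn, conditioned on its first qubit, swap its second qubit with one designated qubit, and never use the pair again. Except with probability $2^{-k}$, the designated qubit is left in $|-\rangle$. A Toffoli with this target is a CZ, and so we obtain $\mathsf H$, using a spare qubit for the second factor. Hadamard and Toffoli gates reproduce the output distribution of any circuit to any accuracy, with polynomial overhead \cite{shi,aharonov}. We allow an error $\epsilon/2$ for these steps.

Next we lay the circuit out in the plane, as in \cite{oliveira}. By inserting swaps, we may assume that each gate acts on consecutive qubits of a line. Take a grid of fresh qubits with one column per gate, and a last column for the output. In each column we apply the gate, and then move every qubit to the next column with two CNOTs. Each qubit now takes part in at least one and at most five gates. A path that runs down and then up each column passes the gates in order. Let $n$ be the number of qubits in the grid, and $\out$ their final state.

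\subsection{The Clock, the Qubits and the Keys}

The clock is a chain of bits $c_1,\ldots,c_L$. We say that the wall is at position $j\in\{0,\ldots,L\}$ if exactly the first $j$ bits equal 1. Positions $M+1,\ldots,M+m$ follow the path through the grid, where $m\ge n$ is polynomial in the circuit size. The two remaining stretches run away from the grid.

Qubit $a$ is stored in two bits $u_av_a$. The strings $00$ and $11$ represent 0 and 1, and we call $10$ \emph{blank}. A qubit may pass through blank only when it has been unlocked by an extra bit, which we call a \emph{key}. Each key belongs to one position. The keys of a position share a set of controls and at most one target.
\begin{itemize}
\item A flip occupies 6 consecutive positions. Each has two keys, with the target and controls of the gate.
\item A reflection occupies 18 consecutive positions, made of six copies of the following triple: two keys with target $a$; four keys with no target; two keys with target $b$. These keys have no controls.
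\end{itemize}
Other positions have no keys. Let $K_j$ be the sum of the keys at position $j$, and $K^a$ the sum of the keys with target $a$. Let $j(a)$ be the first position of the first gate involving $a$. We set
\begin{align}
H_A={}&\sum_{j<L} c_{j+1}(1-c_j)+\sum_jK_j\Big[(K_j-1)+(1-c_j)+c_{j+1}+\sum_{b\text{ controls }j}(1-v_b)\Big]\notag\\
&+\sum_a\Big[(u_a-v_a)(1-K^a)+2v_a(1-u_a)+K^a(K^a-1)\Big]+\sum_au_a(1-c_{j(a)}).\label{HA}
\end{align}
The summand of the third sum equals $K^a(K^a-1)$ on $00$ and $11$, $(K^a-1)^2$ on $10$, and $(K^a)^2+1$ on $01$. So every summand of Eq.~(\ref{HA}) is a nonnegative integer. Each involves $\OO(1)$ nearby bits, and each bit occurs in $\OO(1)$ of them.

We call the zeros of $H_A$ \emph{legal}. In a legal configuration the wall is at some position $j$. At most one key is on; it belongs to $j$, and its controls equal 1. Every qubit has a value, except that the target of this key may be blank. Qubits with $j(a)>j$ equal 0.

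Join two legal configurations if they differ in one bit, and let $\A$ be the adjacency matrix of this \emph{legal graph}. There are three kinds of edges: the wall moves while no key is on; a key is switched while no qubit is blank; or the target of a key that is on goes between blank and a value. The degree is at most 6. For each $j\le M$ there is just one legal configuration, and for $j=0$ it is the all-zero string.

\subsection{Ancillas and Parameters}

Call the bits introduced so far the \emph{main bits} $x_i$. We give each of them $\Delta^2$ ancilla bits, placed nearby, where $\Delta$ is a large integer constant fixed in Section \ref{secgap}. The full Hamiltonian is
\begin{equation}
\HP=H_A+H_B,\qquad H_B=\Delta\sum_i(1+x_i)\sum_{k=1}^{\Delta^2}b_{i,k}.
\end{equation}
Its ground states are the legal configurations with all ancillas 0, which we also call legal. The output bits are the $v_a$ of the measured qubits in the last column. Item 2 of Theorem \ref{main} holds by construction, and item 4 follows by putting the wall at $L$.

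We will need to know that few bits can be flipped for free.

\begin{lemma}\label{free}
In any configuration, $\OO(1+H_A)$ main bits can be flipped singly without changing $H_A$. The same statement holds for all bits and $\HP$, with a constant depending on $\Delta$.
\end{lemma}
\begin{proof}
Only $\OO(H_A)$ bits occur in a nonzero summand. For any other free bit, all summands containing it vanish both before and after the flip. Put $c_0=1$ and $c_{L+1}=0$. There are at most $1+H_A$ descents, meaning places where $c_jc_{j+1}=10$. A clock bit or key of this kind must be next to a descent. A bit of qubit $a$ requires $K^a=1$, and the key responsible is at a descent or in a nonzero summand. The same argument applies to $\HP$, since flipping an ancilla is never free.
\end{proof}

Finally, take an integer $Q\ge m$ which exceeds a large constant times $1/\epsilon$, and set
\begin{equation}\label{params}
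M=Q^{200},\qquad L=QM,\qquad T_0=Q^{13}M^8 .
\end{equation}
The number of spins is $N=\OO(L)$, so item 1 holds. For item 3, we will show that the final state is within $\OO(1/Q)$ of a superposition of legal configurations in which the qubits are in the state $\out$.

With $s=t/T$ and $\Gamma=(1-s)/s$, we have $H(t)=sH_\Gamma$, where $H_\Gamma=\HP-\Gamma\sum\sigma^x$. We divide the anneal at the fields
\begin{equation}
\Gamma_0=\Delta^{-1/4},\qquad \Gamma_1=M^{-4/5},\qquad \Gamma_2=Q^3M^{-3},\qquad \Gamma_3=Q^{-5}M^{-3}.
\end{equation}
Below, $C$ and $c$ are positive constants that may change from line to line, and states are compared up to a phase.

\section{The Domain Wall}\label{secwall}

\subsection{A Tilted Line}

Let $e_0\le e_1$ be the two lowest eigenvalues of a positive definite matrix $h$. We call $h$ \emph{well separated} if $e_1\ge(1+c)e_0$. We say that $\tilde h$ is within \emph{relative error} $\delta$ of $h$ if $(1-\delta)h\le\tilde h\le(1+\delta)h$. If $h$ is well separated and $\delta$ is small, then $\tilde h$ is well separated by the min-max principle. The two ground states then agree to $\OO(\sqrt\delta)$, because the ground state of $\tilde h$ has $h$-energy $(1+\OO(\delta))e_0$.

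On functions of $j\in\{0,\ldots,\ell\}$, extended by zero, let $\Lambda f(j)=2f(j)-f(j-1)-f(j+1)$. For $\Gamma,\mu>0$ and $\ell\ge1$ define
\begin{equation}
h_\ell=\Gamma\Lambda+\mu(j+1),\qquad \xi=\max\big(1,(\Gamma/\mu)^{1/3}\big).
\end{equation}

\begin{lemma}\label{line}
The matrix $h_\ell$ is well separated, and $e_0$ is within constant factors of $\mu\xi+\Gamma/\ell^2$. The constants are absolute.
\end{lemma}
\begin{proof}
A sine wave of width about $\min(\xi,\ell)$ gives the upper bound on $e_0$. Clearly $e_0\ge c\Gamma/\ell^2$. A unit vector has half its weight either where $j+1\ge\xi$ or where $j+1<\xi$. Using the potential in the first case, and $|f(j)|^2\le(j+1)\langle f,\Lambda f\rangle$ in the second, we get $e_0\ge c\mu\xi$.

If $\ell/\xi$ is below a small constant, then $h_\ell$ is within small relative error of $\Gamma\Lambda$, for which $e_1\ge3e_0$. Otherwise $e_0\le C\mu\xi$, and we may assume $e_1\le2e_0$. Let $f$ be the second eigenvector, with $f(0)>0$, and let $a\ge1$ be the first point with $f(a)\le0$. Since $f(a-1)f(a)\le0$, the restrictions of $f$ to $j<a$ and to $j\ge a$ both have Rayleigh quotient at most $e_1$. The first gives $c\Gamma/a^2\le e_1$, and hence $a\ge c\xi$. Shifting the second to the left by $a$ gives $e_0\le e_1-\mu a$. Thus $e_1-e_0\ge ce_0$.
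\end{proof}

While the tilt is strong, the far part of the graph does not matter. Consider $h=\Gamma(2-\A)+\mu P$, where $P$ is diagonal, equals $j+1$ for $j\le M$, and is at least $M$ elsewhere. Suppose $\Gamma/(\mu M)$ is small. Deleting the one edge between positions $M$ and $M+1$ shows that
\begin{equation}\label{cut}
h\ \text{ is within relative error }\ \OO\Big(\frac{\Gamma}{\mu M}\Big)\ \text{ of }\ h_M\oplus h_{\mathrm{far}},\qquad h_{\mathrm{far}}\ge\tfrac12\mu M .
\end{equation}
Indeed, that edge has weight $\Gamma$, and the potential at both its ends is at least $\mu M$. Since $\xi^3\le M$, it follows that $h$ is well separated, with ground state close to that of $h_M$. The same holds for $h_L$.

\subsection{Passing Through the Gates}

A wall with zero momentum is described by a solution of $(2-\A)\Phi=0$. Write $\Phi(j)\in(\mathbb R^2)^{\otimes n}$ for the amplitudes with the wall at $j$ and no key on.

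\begin{lemma}\label{zero}
There are functions $\Phi_0,\Phi_1$ on the legal graph which satisfy $(2-\A)\Phi=0$ at all positions $0<j<L$, with
\begin{equation}
\begin{array}{lll}
\Phi_0(j)=|0^n\rangle,&\quad\Phi_1(j)=(j-M)|0^n\rangle&\quad\text{for }j\le M+1,\\[2pt]
\Phi_0(j)=\out,&\quad\Phi_1(j)=(j-M)\out+|\phi\rangle&\quad\text{for }j\ge M+m.
\end{array}
\end{equation}
Here $\|\phi\|\le Cm$. At each position $M<j\le M+m$, including the configurations with a key on, $\Phi_0$ has norm at most $C$ and $\Phi_1$ has norm at most $Cm$.
\end{lemma}
\begin{proof}
Fix a key at position $j$, with control projector $\mathsf C$. Let $\Pi=\Pi_a$ if its target is $a$, and $\Pi=0$ if it has none. Let $\Phi'$ collect the amplitudes with this key on and no blank. The equation at a blank configuration says that its amplitude is the average of its two neighbors. The equation for $\Phi'$ is therefore $(2-\Pi)\Phi'=\mathsf C\Phi(j)$, which gives $\Phi'=\frac12(1+\Pi)\mathsf C\Phi(j)$. If position $j$ has $k$ keys, the remaining equation is
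\begin{equation}
\begin{pmatrix}\Phi(j+1)\\ \Phi(j)\end{pmatrix}=\mathsf R_p\begin{pmatrix}\Phi(j)\\ \Phi(j-1)\end{pmatrix},\qquad
\mathsf R_p=\begin{pmatrix}p&-1\\1&0\end{pmatrix},\qquad p=2-\frac k2(1+\Pi)\mathsf C .
\end{equation}
We solve this recursion from left to right. A qubit stays in $|0\rangle$ until its first gate, so the solution lives on legal configurations.

The projectors within one gate commute, so we can treat them as numbers. Direct multiplication gives
\begin{equation}
\mathsf R_1^6=1,\qquad \mathsf R_0^6=-1,\qquad \mathsf R_p\mathsf R_0\mathsf R_{p'}=-\mathsf R_{p+p'} .
\end{equation}
The transfer matrix of a flip is $\mathsf R_p^6$ with $p=2-(1+\Pi_a)\mathsf C$. That of a reflection is $(\mathsf R_{1-\Pi_b}\mathsf R_0\mathsf R_{1-\Pi_a})^6=\mathsf R_p^6$ with $p=2-\Pi_a-\Pi_b$. In both cases $p\in\{0,1,2\}$, and $p=0$ exactly where the gate $\mathsf U$ of Eq.~(\ref{gates}) has eigenvalue $-1$. The matrix $\mathsf R_2$ is linear extrapolation. So in terms of the slope $d=\Phi(j)-\Phi(j-1)$, crossing the gate has the effect
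\begin{equation}
d\mapsto\mathsf Ud,\qquad \Phi\mapsto\mathsf U(\Phi+6\mathsf Pd),
\end{equation}
where $\mathsf P$ projects onto $p=2$. A position without keys adds $d$ to $\Phi$. The lemma follows by starting from $d=0$ for $\Phi_0$, and from $d=|0^n\rangle$ for $\Phi_1$.
\end{proof}

A slow wall should therefore behave as if it were on a plain line. Define an isometry $Y_0$ from functions on $\{0,\ldots,L\}$ to functions on the legal graph by
\begin{equation}
Y_0|j\rangle=|j\rangle|0^n\rangle\quad(j\le M+m),\qquad Y_0|j\rangle=|j\rangle\out\quad(j>M+m),
\end{equation}
with no key on. It commutes with multiplication by $j$.

\begin{lemma}\label{inter}
With $\kappa=Cm^2L^{-1/7}$, there is a linear map $Y$ such that for all $g$,
\begin{equation}\label{intereq}
\|(Y-Y_0)g\|\le\kappa L\,\|\Lambda^{1/2}g\|,\qquad \|(2-\A)Yg-Y\Lambda g\|\le\kappa L^{-2}\|g\| .
\end{equation}
\end{lemma}
\begin{proof}
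Let $k=L^{-6/7}$. First let $g$ be a unit vector in the span of the sine eigenvectors of $\Lambda$ with wave number at most $k$. There are $\OO(kL)$ of these, so by Cauchy--Schwarz the $l$-th differences of $g$ are $\OO(k^{l+1/2})$ pointwise, for $l=0,1,2$. Put $\alpha=g(M)$ and $\beta=g(M+1)-g(M)$, and define
\begin{equation}
Yg=\begin{cases}
g(j)|0^n\rangle,&j\le M,\\
\alpha\Phi_0+\beta\Phi_1,&M<j\le M+m,\\
g(j)\out+\beta\,\dfrac{L+1-j}{L+1-M-m}\,|\phi\rangle,&j>M+m.
\end{cases}
\end{equation}
Then $\|(Y-Y_0)g\|\le C(\sqrt m\,k^{1/2}+m\sqrt L\,k^{3/2})\le Cmk^{1/2}$.

The vector $(2-\A)Yg-Y_0\Lambda g$ vanishes outside $M<j\le M+m+1$. Inside, by Lemma \ref{zero}, it has three sources. One is $\Lambda g$ itself. Another is the difference between $g$ and $\alpha+\beta(j-M)$ at the last two positions. The third is the slope of the $|\phi\rangle$ term, which is $\OO(m|\beta|/L)$. Each has norm $\OO(m^2k^{5/2})$. Applying the previous bound to $\Lambda g$, we may replace $Y_0\Lambda g$ by $Y\Lambda g$ at the same cost. Since $k^{5/2}=L^{-2-1/7}$, this is the second estimate.

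Set $Y=0$ on the other eigenvectors of $\Lambda$, which preserves the second estimate. The component of a general $g$ along them has norm at most $C\|\Lambda^{1/2}g\|/k$. Together with $\|g\|\le CL\|\Lambda^{1/2}g\|$, this gives the first estimate.
\end{proof}

\section{The Spectral Gap}\label{secgap}

We must first get the system through the range where $\Gamma$ is comparable to the couplings, and then through the long range where $\Gamma$ is small but $N\Gamma^2$ is not. We will prove the following.

\begin{lemma}\label{gap}
If $\Delta$ is a large enough absolute constant, then $H(t)$ has a unique ground state and a gap of at least $c\Gamma_1^2$ whenever $\Gamma\ge\Gamma_1$.
\end{lemma}

In this section, constants do not depend on $\Delta$.

\subsection{A Stability Lemma}

We adapt the method of Kirkwood and Thomas \cite{kt}, in the form developed in \cite{yarotsky,bdl}. Consider sites with finite-dimensional Hilbert spaces. Each space is the orthogonal sum of a vacuum vector (type 0) and at most three excited subspaces (types 1, 2, 3). Let $\Omega$ be the product of the vacua. A \emph{pattern} $y$ assigns a type to every site, and $|y|$ is its number of excited sites. We decompose vectors by pattern, as $\eta=\sum_y\eta_y$, treat $|y|$ as an operator, and put
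\begin{equation}
\|\eta\|_1=\sum_y\|\eta_y\|,\qquad\|\eta\|_*=\max_i\sum_{y:\,y_i\ne0}\|\eta_y\| .
\end{equation}
A \emph{local sum of strength $\lambda$} is an operator $\sum_ZO_Z$, where $O_Z$ has norm $\OO(\lambda)$ and acts on a set $Z$ of $\OO(1)$ sites, and each site is in $\OO(1)$ of the sets. Each $O_Z$ also has norm $\OO(\lambda)$ with respect to $\|\cdot\|_1$, whatever the dimensions of the sites.

\begin{lemma}\label{stab}
Let $D$ be a sum of one-site terms and $B$ a local sum of strength 1, where all terms are Hermitian and annihilate $\Omega$. Let $B'$ be one Hermitian term of norm $\OO(1)$ on $\OO(1)$ sites, and let $H'=D+B+B'$. Suppose that for some $\mu>0$ and some real interval $I$,
\begin{align}
\|(1+\mu|y|)\eta\|_*&\le C\|(D+B)\eta\|_*&&\text{for all }\eta\perp\Omega,\label{hyp1}\\
\|\mu(1+|y|)\zeta\|_1&\le C\|(H'-z)\zeta\|_1&&\text{for all }\zeta\text{ and }z\in I,\label{hyp2}
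\end{align}
and that $H'$ has exactly one eigenvalue below $I$. Let $R$ be a Hermitian local sum of strength $\delta\mu$, with $\delta$ below a small constant. Then $H'+R$ has a unique ground state and a gap of at least $|I|$.
\end{lemma}
\begin{proof}
Let $\hat\eta_y$ be the operator that replaces the vacuum on the excited sites of $y$ by $\eta_y$, and annihilates any state excited on one of these sites. Put $\hat\eta=\sum_y\hat\eta_y$. All such creation operators commute. Moreover $\hat\eta_y$ has norm at most $\|\eta_y\|$ with respect to $\|\cdot\|_1$, and $[D,\hat\eta]=\widehat{D\eta}$.

For a local sum $O$ of strength $\lambda$, let $O^{(k)}=[\cdots[O,\hat\eta^1],\ldots,\hat\eta^k]\Omega$, where all $\eta^l\perp\Omega$. Expand this in sets $Z$ and patterns $y^1,\ldots,y^k$. A term vanishes unless every $y^l$ meets $Z$. It can excite site $i$ only if $i$ lies in $Z$ or in some $y^l$, and in the second case there are $\OO(|y^l|)$ choices of $Z$. Hence $\|O^{(0)}\|_*\le C\lambda$, and for $k\ge1$,
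\begin{equation}\label{multi}
\|O^{(k)}\|_*\le\lambda\,C^k\sum_l\big\||y|\eta^l\big\|_*\prod_{l'\ne l}\|\eta^{l'}\|_* .
\end{equation}

We first ignore $B'$. Taking all $\eta^l=\eta$, the vector $e^{\hat\eta}\Omega$ is an eigenvector of $D+B+R$ provided that, after projecting out $\Omega$,
\begin{equation}
(D+B)\eta=-\sum_{k\ge2}\frac{B^{(k)}}{k!}-\sum_{k\ge0}\frac{R^{(k)}}{k!}.
\end{equation}
Invert $D+B$ using Eq.~(\ref{hyp1}), and regard this as a fixed point equation in the norm $\|(1+\mu|y|)\eta\|_*$. On a ball of radius $\OO(\delta\mu)$ we have $\||y|\eta\|_*=\OO(\delta)$ and $\|\eta\|_*=\OO(\delta\min(1,\mu))$. By Eq.~(\ref{multi}), the map has Lipschitz constant $\OO(\delta)$ there, and it sends 0 to a vector of norm $\OO(\delta\mu)$. So there is a fixed point $\eta$. The corresponding eigenvalue $E$ is real, and depends continuously on $R$.

Now define $W$ by $e^{-\hat\eta}(H'+R)e^{\hat\eta}=E+H'+W$. Then $W=\widehat{D\eta}-E+\sum W_Z$. Here $W_Z=e^{-\hat\eta}O_Ze^{\hat\eta}-O_Z$ for a term $O_Z$ of $B+B'$, and $W_Z=e^{-\hat\eta}O_Ze^{\hat\eta}$ for a term of $R$. Only the part of $\hat\eta$ that meets $Z$ contributes, so each $W_Z$ has norm $\OO(\delta\mu)$ with respect to $\|\cdot\|_1$. By the choice of $\eta$, only the term from $B'$ survives in $W\Omega$. Also, $W_Z$ commutes with $\hat\zeta_y$ unless $y$ meets $Z$. Writing $W\zeta_y=[W,\hat\zeta_y]\Omega+\hat\zeta_yW\Omega$, we conclude that
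\begin{equation}
\|W\zeta\|_1\le C\delta\,\|\mu(1+|y|)\zeta\|_1 .
\end{equation}
By Eq.~(\ref{hyp2}), $H'+R$ has no eigenvalue in $E+I$. This remains true as $R$ is scaled continuously to zero, so exactly one eigenvalue lies below $E+I$.
\end{proof}

\subsection{One Bit and Its Ancillas}

From now on, a site is a main bit $x$ together with its ancillas. Given $x$, each ancilla has Hamiltonian $ab-\Gamma\sigma^x$ with $a=\Delta(1+x)$. Its level splitting is $\omega_x=\sqrt{a^2+4\Gamma^2}\ge\max(\Delta,2\Gamma)$, and it is diagonalized by a rotation through $\frac12\arctan(2\Gamma/a)$. We apply these rotations, conditioned on $x$. This leaves $H_A$ unchanged. Up to a constant, the rest of $H_\Gamma$ becomes a sum over sites of
\begin{equation}\label{star}
\mu x+\omega_x\mathcal N-\Gamma\tilde X,\qquad \mu=\frac{\Delta^2}2\int_\Delta^{2\Delta}\Big(1-\frac a{\sqrt{a^2+4\Gamma^2}}\Big)\mathrm da .
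\end{equation}
Here $\mathcal N$ counts excited ancillas, and $\mu$ is within constant factors of $\Delta\min(\Gamma,\Delta)^2$. The operator $\tilde X$ has norm 1. It flips $x$ and rotates each ancilla through $\pm\theta$, where $\theta=\OO(\min(\Gamma/\Delta,\Delta/\Gamma))$. This rotation moves the vacuum of the $\Delta^2$ ancillas by at most $\Delta\theta$. So if $q$ projects onto $\mathcal N\ge1$, then
\begin{equation}\label{block}
\tilde X=(1-q)\sigma^x+q\tilde Xq+\OO\big(\min(\Gamma,\Delta^2/\Gamma)\big).
\end{equation}

\subsection{Strong Fields: $\Gamma\ge\Gamma_0$}

We claim that the site Hamiltonian (\ref{star}) has a gap $g\ge c\max(\sqrt\Delta,\Gamma)$. Its lowest eigenvalue is at most 0, and its second is at least $\min(\mu,\omega_0)-\Gamma$. Since $\mu\ge c\sqrt\Delta$, this proves the claim if $\mu\ge2\Gamma$. Otherwise $\Gamma\ge c\Delta^3$, and the error in Eq.~(\ref{block}) is $\OO(1/\Delta)$. Without this error, the block $q=0$ is $\mu x-\Gamma\sigma^x$, which has gap at least $2\Gamma$. The block $q=1$ lies at least $\omega_0\ge2\Gamma$ above the bottom of the block $q=0$, because $q\tilde Xq$ flips $x$ and has norm at most 1. This proves the claim.

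Now apply Lemma \ref{stab}, with $g$ in the role of $\mu$. The vacuum of a site is its ground state, and $D$ is the sum of the site Hamiltonians minus their ground energies. We take $B=B'=0$, $R=H_A$, $\delta=1/g$ and $I=[g/4,g/2]$. The hypotheses follow from $D\ge g|y|$. For large $\Delta$, the gap of $H(t)=sH_\Gamma$ is thus at least $sg/4\ge c$.

\subsection{Weak Fields: $\Gamma_1\le\Gamma\le\Gamma_0$}

Here the vacuum of a site is $x=q=0$, and the types are the four values of $(x,q)$. We take $\mu$ from Eq.~(\ref{star}), so that $c\Delta\Gamma^2\le\mu\le C\sqrt\Delta$, and we set $D=\sum_i(\mu x_i+\omega_{x_i}\mathcal N_i)$.

The transverse field can be much larger than $\mu$, so we first remove most of it. Split $\sigma_i^x=X_i^0+X_i^1$, where $X_i^0$ consists of the flips that leave $H_A$ unchanged. Let $S_i$ be $(1-q_i)X_i^1$ with each matrix element divided by the change in $H_A$, which is a nonzero integer. Then $S_i$ is local, bounded and anti-Hermitian. It commutes with every $\omega_{x_l}\mathcal N_l$, and $[H_A,S_i]=(1-q_i)X_i^1$. Conjugate by $\prod_ie^{\Gamma S_i}$, arranged in $\OO(1)$ layers of factors with disjoint supports. By Eq.~(\ref{block}), the Hamiltonian becomes $H'+R$, where
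\begin{equation}
H'=D+H_A-\Gamma\sum_iV_i,\qquad V_i=(1-q_i)X_i^0+q_i\tilde X_iq_i ,
\end{equation}
and $R$ is a local sum of strength $\Gamma^2+\Gamma\mu=\OO(\Delta^{-1/4})\mu$.

The only free flip of the all-zero string is that of $c_1$; call the corresponding term $V_1$. We take $B'=-c_1-\Gamma V_1$, so that every term of $B=H_A+c_1-\Gamma\sum_{i\ne1}V_i$ annihilates $\Omega$. Let $p=H_A+\sum_iq_i$, which is a function of the pattern. Since $\omega_x\ge\mu+1$, and by Lemma \ref{free},
\begin{equation}\label{dom}
D+H_A\ge p+\mu|y|,\qquad\text{and only $\OO(1+p)$ of the $V_i$ are nonzero on a given pattern.}
\end{equation}

\emph{The bound (\ref{hyp1}).} On excited patterns $p+c_1\ge1$, so $D+H_A+c_1\ge\frac12(1+p+\mu|y|)$ there. For $i\ne1$, the term $V_i$ changes only site $i$, and vanishes unless a nearby site is excited. Hence $\|\Gamma\sum_{i\ne1}V_i\eta\|_*\le C\Gamma\|(1+p)\eta\|_*$. As $\Gamma\le\Gamma_0$ is small, Eq.~(\ref{hyp1}) follows.

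\emph{The bound (\ref{hyp2}) for $p\ge1$.} The operator $H'$ preserves the legal subspace $p=0$ and its complement. On the complement, Eq.~(\ref{dom}) and the triangle inequality give Eq.~(\ref{hyp2}) for every $z\le\mu/2+\Gamma$. In particular this block has no eigenvalue in that range.

\emph{The bound (\ref{hyp2}) for $p=0$.} On the legal subspace, put
\begin{equation}
h=H'+2\Gamma+\mu=\Gamma(2-\A)+\mu P,\qquad P=1+|y| .
\end{equation}
Since $\Gamma/(\mu M)\le CM^{-1/5}$, Eq.~(\ref{cut}) applies. So $e_0$ is of order $\mu\xi$, and $e_1\ge(1+3c')e_0$ for some constant $0<c'\le1/4$. We let $I$ consist of the points $z=e-2\Gamma-\mu$ with $1+c'\le e/e_0\le1+2c'$. As $e_0\le2\Gamma+\mu$, these satisfy $z\le\mu/2+\Gamma$. Thus $H'$ has exactly one eigenvalue below $I$.

Every $\zeta$ obeys the pointwise bound
\begin{equation}\label{point}
\|\zeta\|_\infty^2\le\frac C{\mu\xi^2}\langle\zeta,h\zeta\rangle .
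\end{equation}
By Eq.~(\ref{cut}), it suffices to check this for $h_M$ and $h_{\mathrm{far}}$. It is clear for $h_{\mathrm{far}}$, and for $h_M$ when $\xi=1$. When $\xi>1$ it follows from $\|\zeta\|_\infty^2\le2\|\zeta\|\,\|\Lambda^{1/2}\zeta\|$ and $\Gamma=\mu\xi^3$.

Now let $b=(h-e)\zeta$. By the choice of $e$, we have $\|h^{1/2}\zeta\|\le C\|h^{-1/2}b\|$. Eq.~(\ref{point}) and its dual then give $\|\zeta\|_\infty\le C\|b\|_1/(\mu\xi^2)$. Next, take absolute values in each component of $(h-e)\zeta=b$ and sum. Since $\Gamma(\deg y-2)\le\mu P_y/2$ everywhere, we find
\begin{equation}
\sum_y\big(\tfrac12\mu P_y-e\big)|\zeta_y|\le\|b\|_1 .
\end{equation}
Only $\OO(\xi)$ configurations have $\mu P_y<4e$. Therefore
\begin{equation}
\tfrac14\|\mu P\zeta\|_1\le\|b\|_1+Ce\,\xi\,\|\zeta\|_\infty\le C\|b\|_1,
\end{equation}
which is Eq.~(\ref{hyp2}).

For large $\Delta$, Lemma \ref{stab} now shows that the gap of $H_\Gamma$ is at least $c'e_0\ge c\Gamma^2$. Since $s\ge1/2$ here, this completes the proof of Lemma \ref{gap}. We fix $\Delta$ from now on, and allow constants to depend on it.

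\section{The End of the Anneal}\label{secend}

For a linear path with a unique ground state and gap at least $g$, the adiabatic theorem \cite[Theorem 3]{jrs} bounds the distance from the ground state by $\OO\big(T^{-1}(\|\partial_sH\|/g^2+\|\partial_sH\|^2/g^3)\big)$. By Lemma \ref{gap}, the state at $\Gamma_1$ is therefore within $\OO(L^2\Gamma_1^{-6}/T)=\OO(1/Q)$ of the ground state.

From here on we use $\Gamma$ as the time variable, and primes denote derivatives with respect to it. The Schr\"odinger equation reads
\begin{equation}\label{schr}
\mathrm i\Psi'+T\rho H_\Gamma\Psi=0,\qquad\rho=(1+\Gamma)^{-3}.
\end{equation}
We will construct approximate solutions. By unitarity, the error of an approximate solution grows by at most the integral of the norm of its residual, the left side of Eq.~(\ref{schr}).

\subsection{The Effective Hamiltonian}

We use a local Schrieffer--Wolff transformation \cite{sw} of order ten, treating ancillas as ordinary spins. There is a real antisymmetric $S=\sum_{k=1}^{10}\Gamma^kS_k$ with
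\begin{equation}\label{SW}
e^{-S}H_\Gamma e^S=\HP+\sum_{k=1}^{10}\Gamma^kD_k+\OO(N\Gamma^{11}),\qquad[D_k,\HP]=0,
\end{equation}
where the $S_k$ and $D_k$ are local sums of strength 1. To see this, note that the coefficient of $\Gamma^k$ on the left is $[\HP,S_k]$ plus a local sum determined by lower orders. Let $D_k$ be the part of this sum that conserves $\HP$. Choose $S_k$ to cancel the rest, by dividing each matrix element by the change in $\HP$. That change is a nonzero integer which depends only on nearby bits, so locality is preserved. The remainder is bounded by Taylor's formula, since a fixed number of nested commutators of local sums is again a local sum.

On the legal subspace, $D_1=-\A$. The diagonal entry of $D_2$ is $-\sum_i1/E_i$, where $E_i$ is the cost of flipping bit $i$, and free flips are omitted. The ancillas of a main bit $x$ contribute $-\Delta+\Delta x/2$, and the number of main bits equal to 1 is $j+\OO(m)$. All but $\OO(m)$ of the main bits are clock bits with $E_i=1$. Each row of $D_2$ also has $\OO(m)$ off-diagonal entries of size $\OO(1)$. So, up to a multiple of the identity, the legal block of $\sum\Gamma^kD_k$ is
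\begin{equation}
\Heff=\Gamma(2-\A)+\mu(j+1)+\mathcal E,\qquad\text{where from now on }\ \mu=\Delta\Gamma^2/2 .
\end{equation}
The real symmetric matrix $\mathcal E$ is a polynomial in $\Gamma$, and changes $j$ by $\OO(1)$. For $\Gamma\le\Gamma_1$ and $l=0,1,2$,
\begin{equation}\label{err}
\Gamma^l\|\partial_\Gamma^l\mathcal E\|\le C(m\Gamma^2+N\Gamma^3)\le Q^{-2}\Gamma^{5/3}.
\end{equation}

If $\Psi$ is a legal unit vector evolving under $\Heff$, then $e^S\Psi$ follows the true evolution on $[0,\Gamma_1]$ to within $\OO(1/Q)$, up to a phase. There are two errors. The remainder in Eq.~(\ref{SW}) contributes $\OO(TN\Gamma_1^{12})$. The moving frame contributes the residual $e^{-S}(e^S)'\Psi=S_1\Psi+\OO(N\Gamma)$. Here $S_1$ takes legal configurations to illegal neighbors. A legal configuration has $N$ neighbors. An illegal one has only $\OO(1)$ legal neighbors, because the flipped bit must occur in each nonzero summand of $\HP$. The Schur test gives $\|S_1\Psi\|\le C\sqrt N$, so this error is $\OO(\Gamma_1\sqrt N+N\Gamma_1^2)$. Both errors are $\OO(1/Q)$ by Eq.~(\ref{params}).

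We can also identify the initial condition. By Lemma \ref{free}, $\pm D_1\le C(1+\HP)$. Since $N\Gamma_1^2$ is small, the illegal block of Eq.~(\ref{SW}) at $\Gamma_1$ lies at least $1/2$ above the bottom of the legal block. The remainder $\OO(N\Gamma_1^{11})$ is negligible against $\Gamma_1^{5/3}$. By Eqs.~(\ref{cut}) and (\ref{err}), the ground state of $H_{\Gamma_1}$ is therefore within $\OO(1/Q)$ of $e^SY_0$ applied to the ground state of $h_L$.

Since $S=0$ at the end of the anneal, it remains to evolve this vector under $\Heff$.

\subsection{Before the Wall Reaches the Gates}

The adiabatic theorem used above is too crude for this stage, so we derive a scale-invariant version. Let $h(\Gamma)$ be real and well separated, and suppose that
\begin{equation}\label{scale}
\|h^{-1/2}(\partial_\Gamma^lh)h^{-1/2}\|\le C\Gamma^{-l}\qquad(l=1,2).
\end{equation}
Let $\psi$ be its real normalized ground state, and $G$ the inverse of $h-e_0$ on $\psi^\perp$, extended by zero. Then
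\begin{equation}
\psi'=-Gh'\psi,\qquad G'=-G(h'-e_0')G-G|\psi'\rangle\langle\psi|-|\psi\rangle\langle\psi'|G .
\end{equation}
Put $\chi=G\psi'/\rho$. We have $\|h^{1/2}Gh^{1/2}\|\le C$, $\|h^{1/2}\psi\|^2=e_0$, $\|h^{-1}\|=1/e_0$ and $|e_0'|\le Ce_0/\Gamma$. Inserting factors $h^{1/2}h^{-1/2}$ in each product gives
\begin{equation}\label{chi}
\|\chi\|\le\frac C{e_0\Gamma},\qquad\|\chi'\|\le\frac C{e_0\Gamma^2}.
\end{equation}
By substitution, the vector
\begin{equation}\label{approx}
\exp\Big(\mathrm iT\int\rho e_0\,\mathrm d\Gamma\Big)\Big(\psi-\frac{\mathrm i}T\chi\Big)
\end{equation}
solves Eq.~(\ref{schr}) for the Hamiltonian $h$ with a residual of norm $\|\chi'\|/T$.

For $\Gamma_2\le\Gamma\le\Gamma_1$, we take $h$ to be $h_L$ plus the restriction of $\mathcal E$ to positions $j\le M$. By Lemma \ref{line} and Eq.~(\ref{err}), $h$ is within relative error $\OO(Q^{-2})$ of $h_L$, it satisfies Eq.~(\ref{scale}), and $e_0$ is of order $\Gamma^{5/3}$. The total error from $\chi$ and $\chi'$ is $\OO(T^{-1}\Gamma_2^{-8/3})=\OO(1/Q)$.

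We have $\Heff Y_0f=Y_0hf$ whenever $f$ is supported on $j\le M-C$. So we only need to check that the vector (\ref{approx}) has a negligible tail. At fixed $\Gamma$, let $w=\exp(\Gamma^{1/3}j)$. The Hermitian part of $w\Lambda w^{-1}$ is at least $-C\Gamma^{2/3}$. Also $\|w\mathcal Ew^{-1}\|\le C\Gamma^{5/3}$, because $\mathcal E$ changes $j$ by $\OO(1)$. Thus for all $f$,
\begin{equation}
\mathrm{Re}\,\langle wf,w(h-e_0)f\rangle\ge\Gamma^{5/3}\big\langle wf,(\Gamma^{1/3}j-C)wf\big\rangle\ge\Gamma^{5/3}\big(\|wf\|^2-C\|f\|^2\big),
\end{equation}
and so $\|wf\|\le C\|f\|+\Gamma^{-5/3}\|w(h-e_0)f\|$. Apply this successively to $\psi$, $\psi'$ and $\chi$, using
\begin{equation}
(h-e_0)\psi=0,\qquad(h-e_0)\psi'=(e_0'-h')\psi,\qquad(h-e_0)\chi=\psi'/\rho .
\end{equation}
All three weighted norms are polynomial in $Q$. As $\Gamma^{1/3}M\ge Q$, the tails beyond $M-C$ are at most $e^{-Q}$ times a polynomial in $Q$, and so is their contribution to the residual.

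We conclude that at $\Gamma_2$, the state evolving under $\Heff$ is within $\OO(1/Q)$ of $Y_0$ applied to the ground state of $h_L$.

\subsection{Running the Circuit}

For $\Gamma\le\Gamma_2$, let $f$ evolve exactly under $h_L$, starting from its ground state at $\Gamma_2$. We first show that $Yf$ follows the evolution under $\Heff$.

The quantity $\langle f,h_Lf\rangle/\Gamma=\langle f,(\Lambda+\frac12\Delta\Gamma(j+1))f\rangle$ changes only through its explicit dependence on $\Gamma$, so it decreases during the anneal. It starts at $\OO(\Gamma_2^{2/3})$. Hence
\begin{equation}
L\|\Lambda^{1/2}f\|\le CQ^2,\qquad L\|\Lambda^{1/2}(j+1)f\|\le CLQ^2 .
\end{equation}
Because $Y_0$ commutes with $j$, we have
\begin{equation}
\Heff Yf-Yh_Lf=\Gamma\big[(2-\A)Y-Y\Lambda\big]f+\mu\big[(j+1)(Y-Y_0)-(Y-Y_0)(j+1)\big]f+\mathcal EYf .
\end{equation}
By Lemma \ref{inter} and the first bound in Eq.~(\ref{err}), the integrated residual of $Yf$ is at most
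\begin{equation}
CT\Gamma_2\big(\Gamma_2\kappa L^{-2}+\Gamma_2^2\kappa LQ^2+Q\Gamma_2^2\big)\le CQ^{27}L^{-1/7}=\OO(1/Q).
\end{equation}
Also $\|Yf-Y_0f\|\le C\kappa Q^2=\OO(1/Q)$. So the final state of the annealer is within $\OO(1/Q)$ of $Y_0f$.

It remains to find $f$ at $\Gamma=0$. Apply Eqs.~(\ref{chi}) and (\ref{approx}) to $h_L$, for which $e_0\ge c\Gamma/L^2$. They show that $f$ stays within $\OO(L^2/T\Gamma_3^2)=\OO(1/Q)$ of the ground state down to $\Gamma_3$. At that point $h_L$ is within relative error $\OO(\Gamma_3L^3)=\OO(Q^{-2})$ of $\Gamma\Lambda$, so $f$ is within $\OO(1/Q)$ of the lowest sine wave. After that, the tilt changes $f$ by only $\OO(T\Gamma_3^3L)=\OO(1/Q)$, while $\Gamma\Lambda$ merely multiplies the sine wave by a phase.

The sine wave has weight $\OO(Q^{-3})$ on $j\le M+m$. The final state is therefore within $\OO(1/Q)$ of
\begin{equation}
\sqrt{\frac2{L+2}}\;\sum_{j=M+m+1}^{L}\sin\Big(\frac{\pi(j+1)}{L+2}\Big)\,|j\rangle\out ,
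\end{equation}
with all keys and ancillas equal to 0. Every configuration in this sum is a ground state of $\HP$, and the bits $v_a$ are distributed as in a measurement of $\out$. This proves item 3, and with it Theorem \ref{main}. \qed

\subsection{Decision and Optimization Problems}

\begin{proof}[Proof of Corollary \ref{bqp}]
For hardness, apply Theorem \ref{main} with $\epsilon=1/10$ to a BQP circuit whose error is at most $1/10$. For membership, note that the norm of $H(t)$ and the time $T$ are polynomial, so a product formula with polynomially many steps simulates Eq.~(\ref{ramp}) \cite{lloyd}. For factoring, apply Theorem \ref{main} to Shor's algorithm \cite{shor}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{opt}]
The formulation is exact for every $\delta>0$, by item 4. Choose an inverse-polynomial $\delta$ with $\delta T_0\|H_C\|\le\epsilon$, so that the added term changes the final state by at most $\epsilon$. By item 3, with probability at least $p-3\epsilon$ the measured configuration minimizes both $\HP$ and $H_C$.
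\end{proof}

\section{Conclusions}

A coherent annealer with one linear ramp and a fixed set of short-range couplings has the full power of a quantum computer, up to polynomial factors. Whenever a quantum algorithm solves an optimization problem efficiently, there is an Ising formulation of that problem which the annealer solves efficiently. Unless $\mathrm{BQP}=\mathrm{BPP}$, no efficient classical method simulates all such anneals, even though none of the Hamiltonians involved has a sign problem.

This does not suggest that NP-complete problems are easy. It shows how much depends on the formulation. In Corollary \ref{opt} the cost function has almost no effect on the dynamics, and the work is done by ancillas that are invisible to the classical minimization. Nor does it say anything new about evolution that stays in the ground state: our proof uses an upper bound on $T$ as well as a lower bound.

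Of the three costs listed in \cite{lucas}, we have made two independent of the problem size, at great expense in the third, the number of spins. It would be valuable to reduce our polynomials, and to reach a nearest-neighbor lattice with small explicit couplings. Noise is the larger question. Errors of total norm $\epsilon/T$ in the Hamiltonian are harmless, but we do not know whether a single ramp can remain universal when each coupling has a small constant error.

\end{document}
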